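\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\Cov}{\mathbb{C}\mathrm{ov}}
\newcommand{\Corr}{\mathrm{Corr}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\B}{\mathrm{B}}
\newcommand{\Wb}{\overline{W}}
\newcommand{\dd}{\,\mathrm{d}}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1:} }{\hfill$\square$\par\medskip}

\begin{document}

\title{A Scaling Proof of the Correlation Asymptotics for Incurred But Not Reported Claims with Fractional Poisson Arrivals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

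\begin{abstract}
This paper gives a short proof of the results of Cheung, Rabehasaina, Woo and Xu (2018) on Incurred But Not Reported claims with fractional Poisson arrivals of index $0<\alpha<1$. The asymptotic mean, variance, covariance and correlation are obtained with their exact constants, for exponential delays under any non-negative force of interest and for undiscounted Pareto delays with any parameters. By scaling, the derivative of the mean is expressed through the same integral operator as the mean itself. One elementary limit for that operator then yields all the asymptotics, and no hypergeometric function is needed. The recursion for the joint moments under renewal arrivals is recovered from a telescoping sum.
\end{abstract}

\section{Introduction}

An insurance claim is Incurred But Not Reported (IBNR) between its occurrence and its notification to the insurer. If claims are regarded as customers and reporting delays as service times, the number of IBNR claims is the occupancy of an infinite server queue. Moment calculations for such queues with renewal input go back to Tak\'acs (1958). Recursions for discounted claim amounts were given by Woo (2016), and their limits were studied by Rabehasaina and Woo (2016). For interarrival times with infinite mean, limit theorems and moment estimates for related shot noise processes can be found in Iksanov et al.\ (2014) and Marynych and Verovkin (2017).

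The memory of such a system is measured by the correlation between its values at a fixed time $s$ and at a distant time $t$. For the fractional Poisson process itself, see Leonenko et al.\ (2014). For the IBNR process driven by it, the problem was solved by Cheung et al.\ (2018) under exponential and Pareto delays, and theirs is the only proof known to us. Their exponential variance is a series of Kummer functions, whose termwise limit is justified through error bounds for Tricomi's function. Their Pareto variance involves Gauss hypergeometric series and three auxiliary lemmas. The covariance, in which the leading terms cancel, calls for a separate second order analysis of each delay law, with four cases for the Pareto law.

Our proof avoids all these steps. Let $\I$ denote convolution with the renewal measure. Up to a discount factor, the mean has the form $M=\I h$. Since the fractional Poisson renewal density is a pure power,
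\begin{equation}\label{idea}
tM'(t)=\I g(t),\qquad\text{where}\quad g(y)=\alpha h(y)+yh'(y).
\end{equation}
What survives the cancellation in the covariance is an increment of $M$. By \eqref{idea}, it is determined by the \emph{first} order behaviour of $\I$, just as the mean and the variance are. That behaviour follows from dominated convergence (Lemma \ref{abel}).

The results being reproved, and the idea of writing the covariance through increments of the mean, belong to Cheung et al.\ (2018). Limits like Lemma \ref{abel} are classical in renewal theory (Erickson (1970), Anderson and Athreya (1987)) and for fractional integrals (McClure and Wong (1979)). Identity \eqref{idea} is the differentiated form of the standard dilation rule for fractional integrals (see Samko et al.\ (1993)). Our contribution is to show that these two facts suffice. Both are proved below.

We now specify the model. Claims occur at the epochs $0<T_1<T_2<\cdots$ of a renewal process $\{N(t)\}_{t\ge0}$ whose generic interarrival time $\tau$ has a density, and $m(t):=\E[N(t)]=\sum_{k\ge1}\mathbb{P}(T_k\le t)$. The amounts $X_k$ are independent copies of $X\ge0$, with moments $\mu_n:=\E[X^n]$ satisfying $\mu_1>0$ and $\mu_2<\infty$. The delays $L_k$ are independent copies of $L>0$, with density $w$ and survival function $\Wb$. Arrivals, amounts and delays are mutually independent. Given a force of interest $\delta\ge0$, the discounted IBNR process is
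\[
Z_\delta(t):=\sum_{k=1}^{\infty}X_ke^{-\delta(T_k+L_k)}I_{\{T_k\le t<T_k+L_k\}},
\]
and $Z:=Z_0$. The arrivals are \emph{fractional Poisson} with parameters $0<\alpha\le1$ and $\lambda>0$ if $\E[e^{-u\tau}]=\lambda/(\lambda+u^\alpha)$ (Mainardi et al.\ (2004)). Summing a geometric series shows that $\mathrm{d}m$ then has Laplace transform $\lambda u^{-\alpha}$, so that
\begin{equation}\label{FP}
\mathrm{d}m(x)=c\,x^{\alpha-1}\dd x,\qquad c:=\lambda/\Gamma(\alpha).
\end{equation}

\section{Outline of results and range of dependence}

Section \ref{general} derives the exact moments for renewal arrivals. Section \ref{frac} proves the asymptotics, and Section \ref{num} checks some of the constants numerically. All limits are taken as $t\to\infty$ with $s>0$ fixed. We write $g_1(t)\propto g_2(t)$ if $g_1(t)/g_2(t)$ has a finite positive limit, which may depend on $s$.

\begin{definition}\normalfont
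A process $U$ has long-range dependence (LRD) if $\int_0^\infty|\Corr[U(s),U(t)]|\dd t$ diverges for every $s>0$. It has short-range dependence (SRD) if this integral converges for every $s>0$.
\end{definition}

\begin{theorem}[Cheung et al.\ (2018)]\normalfont\label{main}
Let the arrivals be fractional Poisson with $0<\alpha<1$.

\noindent(a) If $\Wb(x)=e^{-\beta x}$ with $\beta>0$, then for every $\delta\ge0$,
\begin{align*}
\E[Z_\delta(t)]&\propto e^{-\delta t}t^{\alpha-1}, & \Var[Z_\delta(t)]&\propto e^{-2\delta t}t^{\alpha-1},\\
\Cov[Z_\delta(s),Z_\delta(t)]&\propto e^{-\delta t}t^{\alpha-2}, & \Corr[Z_\delta(s),Z_\delta(t)]&\propto t^{-(3-\alpha)/2},
\end{align*}
and $Z_\delta$ has SRD.

\noindent(b) If $\Wb(x)=(\theta/(\theta+x))^\eta$ with $\theta,\eta>0$, and $\delta=0$, the rates in the sense of $\propto$ are
{\small
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{|c|c|c|c|c|c|}
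\hline
&0<\eta<\alpha&\alpha\le\eta<1&\eta=1&1<\eta<2-\alpha&\eta\ge2-\alpha\\ \hline
\E[Z(t)]&t^{\alpha-\eta}&t^{\alpha-\eta}&t^{\alpha-1}\ln t&t^{\alpha-1}&t^{\alpha-1}\\ \hline
\Var[Z(t)]&t^{2(\alpha-\eta)}&t^{\alpha-\eta}&t^{\alpha-1}\ln t&t^{\alpha-1}&t^{\alpha-1}\\ \hline
\Cov[Z(s),Z(t)]&t^{-\eta}&t^{-\eta}&t^{-1}&t^{-\eta}&t^{\alpha-2}\\ \hline
\Corr[Z(s),Z(t)]&t^{-\alpha}&t^{-(\eta+\alpha)/2}&t^{-(1+\alpha)/2}/\sqrt{\ln t}&t^{-\eta+(1-\alpha)/2}&t^{-(3-\alpha)/2}\\ \hline
\end{array}
\]}%
and $Z$ has LRD when $\eta\le(3-\alpha)/2$ and SRD otherwise.

The multiplicative constants are given by Propositions \ref{expo} and \ref{pareto}.
\end{theorem}

\section{General results}\label{general}

In this section the arrivals need not be fractional Poisson. As in Rabehasaina and Woo (2016), we work with $Y(t):=e^{\delta t}Z_\delta(t)$, which has the same correlations as $Z_\delta$. Put $\xi(t):=Xe^{-\delta(L-t)}I_{\{0\le t<L\}}$ for real $t$, and define $\xi_k$ likewise from $(X_k,L_k)$. Then $Y(t)=\sum_{k\ge1}\xi_k(t-T_k)$. For $t\ge0$ and $n\ge1$, let
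\begin{equation}\label{hdef}
h_n(t):=\E[\xi^n(t)]=\mu_n\int_0^\infty e^{-n\delta y}w(t+y)\dd y,\qquad \I g(t):=\int_0^tg(t-x)\dd m(x).
\end{equation}
In particular $h_n=\mu_n\Wb$ when $\delta=0$. The next statement combines Theorems 1 and 2 of Cheung et al.\ (2018), written in terms of $M_{i,j}(s,t):=\E[Y^i(s)Y^j(t)]$.

\begin{theorem}\normalfont\label{moments}
Let $0\le s\le t$, and let $n\ge1$ and $r\ge0$ be integers with $\mu_{n+r}<\infty$. Then
\begin{align}
M_{n,r}(s,t)={}&\sum_{i=0}^{n-1}\binom ni\int_0^sh_{n-i}(s-x)M_{i,r}(s-x,t-x)\dd m(x)\label{rec}\\
&+\sum_{j=0}^{r-1}\sum_{i=0}^n\binom ni\binom rje^{-(n-i)\delta(t-s)}\int_0^sh_{n+r-i-j}(t-x)M_{i,j}(s-x,t-x)\dd m(x).\nonumber
\end{align}
For $r=0$ the double sum is empty, and \eqref{rec} generates the marginal moments from $M_{0,0}=1$.
\end{theorem}
\begin{pf}
Let $R_k(u):=\sum_{l>k}\xi_l(u-T_l)$ and $P_k:=R_k^n(s)R_k^r(t)$. Since $R_0=Y$ and $P_{N(s)}=0$,
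\[
Y^n(s)Y^r(t)=\sum_{k\ge1}I_{\{T_k\le s\}}(P_{k-1}-P_k).
\]
Since $R_{k-1}(u)=\xi_k(u-T_k)+R_k(u)$, the binomial theorem gives
\[
P_{k-1}-P_k=\sum_{\substack{0\le i\le n,\ 0\le j\le r\\(i,j)\ne(n,r)}}\binom ni\binom rj\xi_k^{n-i}(s-T_k)\,\xi_k^{r-j}(t-T_k)\,R_k^i(s)R_k^j(t).
\]
For $j<r$, the product of the two powers of $\xi_k$ equals $e^{-(n-i)\delta(t-s)}\xi_k^{n+r-i-j}(t-T_k)$. Given $T_k=x\le s$, the pair $(R_k(s),R_k(t))$ is independent of $\xi_k$ and distributed as $(Y(s-x),Y(t-x))$. All terms are non-negative and the laws of the $T_k$ add up to $\mathrm{d}m$, so taking expectations yields \eqref{rec}. The moments are locally bounded by induction, because $h_n\le\mu_n$.
\end{pf}

\begin{corollary}\normalfont\label{second}
The functions $M(t):=\E[Y(t)]$ and $V(t):=\Var[Y(t)]$ satisfy
\begin{equation}\label{MV}
M=\I h_1,\qquad V=\I(h_2+2h_1M)-M^2.
\end{equation}
For $s\le t$ one has $\Cov[Y(s),Y(t)]=\Lambda(s,t)+\Delta(s,t)$, where
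\begin{align}
\Lambda(s,t)&:=\int_0^s\big[e^{-\delta(t-s)}h_2(t-x)+h_1(t-x)M(s-x)\big]\dd m(x),\label{Lam}\\
\Delta(s,t)&:=\int_0^sh_1(s-x)\big[M(t-x)-M(t)\big]\dd m(x).\label{Del}
\end{align}
\end{corollary}
\begin{pf}
Take $(n,r)=(1,0)$, $(2,0)$ and $(1,1)$ in \eqref{rec}. In the last case, subtract $M(s)M(t)=\int_0^sh_1(s-x)M(t)\dd m(x)$.
\end{pf}

\begin{remark}\normalfont
Two further results of Cheung et al.\ (2018) for $\delta=0$ follow at once. Neither is needed for Theorem \ref{main}.

(i) By the key renewal theorem (Feller (1971, Section XI.1)), $\I g(t)\to\int_0^\infty g(y)\dd y/\E[\tau]$ for every bounded, non-increasing and integrable $g$, where $1/\infty=0$. Hence $M$ has a finite limit if $\E[L]<\infty$. The integrands in \eqref{Lam} and \eqref{Del} then tend to zero uniformly, and $\Cov[Z(s),Z(t)]\to0$.

(ii) For Poisson arrivals of rate $\lambda$ one has $M'=\lambda h_1$. The terms containing $M$ in \eqref{Lam} and \eqref{Del} then integrate to $\big[M(s-x)\{M(t)-M(t-x)\}\big]_{x=0}^{x=s}=0$. This leaves $\Cov[Z(s),Z(t)]=\lambda\mu_2\int_0^s\Wb(t-x)\dd x$.\hfill$\square$
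\end{remark}

\section{Fractional Poisson arrivals}\label{frac}

Assume \eqref{FP} from now on, and let $\B(a,b)=\Gamma(a)\Gamma(b)/\Gamma(a+b)$ be the Beta function. The substitution $x=t(1-z)$ gives
\begin{equation}\label{scale}
\I g(t)=c\,t^\alpha\int_0^1g(tz)(1-z)^{\alpha-1}\dd z.
\end{equation}
In particular, $\I g$ is continuous on $[0,\infty)$ whenever $g$ is. The following two consequences of \eqref{scale} serve both delay laws.

\begin{lemma}\normalfont\label{abel}
Let $0<\alpha\le1$. Let $g$ be continuous on $[0,\infty)$ with $t^pg(t)\to a$ for some real $p$ and $a$, where $a=0$ is allowed. Then
\[
\I g(t)=\begin{cases}
\big[ca\,\B(\alpha,1-p)+o(1)\big]\,t^{\alpha-p},&\text{if }p<1,\\[2pt]
\big[ca+o(1)\big]\,t^{\alpha-1}\ln t,&\text{if }p=1,\\[2pt]
\big[c\int_0^\infty g(y)\dd y+o(1)\big]\,t^{\alpha-1},&\text{if }p>1.
\end{cases}
\]
\end{lemma}
\begin{pf}
Choose $C$ such that $|g(y)|\le C(1+y)^{-p}$ for all $y\ge0$, and let $t\ge1$ and $0<z<1$.

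\noindent\textbf{Case 1.} $p<1$: We have $t^pg(tz)\to az^{-p}$ and $|t^pg(tz)|\le C(z+1/t)^{-p}\le C\max(z^{-p},2^{-p})$. Apply dominated convergence in \eqref{scale}.

\noindent\textbf{Case 2.} $p\ge1$: By \eqref{scale},
\[
t^{1-\alpha}\I g(t)-c\int_0^tg(y)\dd y=c\int_0^1tz\,g(tz)\,\frac{(1-z)^{\alpha-1}-1}{z}\dd z.
\]
The fraction is integrable on $(0,1)$ and $|tz\,g(tz)|\le C$. So the right-hand side is bounded, and for $p>1$ it tends to zero by dominated convergence. For $p=1$, it remains to note that $\int_0^tg(y)\dd y=[a+o(1)]\ln t$.
\end{pf}

\begin{lemma}\normalfont\label{incr}
Let $0<\alpha<1$. Suppose that $h_1$ is continuously differentiable on $[0,\infty)$, with $t^ph_1(t)\to a$ and $t^{p+1}h_1'(t)\to-pa$ for some $p>0$ and $a\ge0$. If $p\le1$, then $\Delta(s,t)=o(t^{-p})$. If $p>1$, then $\Delta(s,t)\sim D(s)t^{\alpha-2}$, where
\begin{equation}\label{D}
D(s):=(1-\alpha)\,c\int_0^\infty h_1(y)\dd y\int_0^sx\,h_1(s-x)\dd m(x)>0.
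\end{equation}
\end{lemma}
\begin{pf}
Since $h_1'$ is locally bounded, we may differentiate $M=\I h_1$ under the integral sign in \eqref{scale}. This gives
\[
tM'(t)=\I g(t),\qquad g(y):=\alpha h_1(y)+yh_1'(y).
\]
Lemma \ref{abel} applies because $t^pg(t)\to(\alpha-p)a$. If $p\le1$, it yields $M'(t)=O(t^{\alpha-1-p}\ln t)=o(t^{-p})$. If $p>1$, integration by parts gives $\int_0^\infty g(y)\dd y=-(1-\alpha)\int_0^\infty h_1(y)\dd y$, and hence
\[
t^{2-\alpha}M'(t)\to-(1-\alpha)\,c\int_0^\infty h_1(y)\dd y.
\]
For $0\le x\le s<t$, the mean value theorem gives $M(t-x)-M(t)=-xM'(u)$ with $u\in[t-s,t]$. As $u/t\to1$ uniformly in $x$, substitution into \eqref{Del} proves both claims. Finally, $D(s)>0$ because $h_1$ is continuous and non-negative with $h_1(0)>0$.
\end{pf}

\subsection{Exponential delay}

Let $\Wb(x)=e^{-\beta x}$. Then $h_n(t)=\nu_ne^{-\beta t}$, where $\nu_n:=\mu_n\E[e^{-n\delta L}]=\mu_n\beta/(\beta+n\delta)$.

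\begin{proposition}\normalfont\label{expo}
For exponential delay, $\delta\ge0$ and $0<\alpha<1$,
\begin{align*}
\E[Z_\delta(t)]&\sim\frac{c\nu_1}{\beta}\,e^{-\delta t}t^{\alpha-1},\\
\Var[Z_\delta(t)]&\sim c\left(\frac{\nu_2}{\beta}+\frac{\lambda\nu_1^2}{\beta^{\alpha+1}}\right)e^{-2\delta t}t^{\alpha-1},\\
\Cov[Z_\delta(s),Z_\delta(t)]&\sim\frac{(1-\alpha)c\nu_1^2}{\beta}\,e^{-(\beta+\delta)s}\left[\int_0^sxe^{\beta x}\dd m(x)\right]e^{-\delta t}t^{\alpha-2}.
\end{align*}
The first relation also holds for $\alpha=1$.
\end{proposition}
\begin{pf}
We use both lemmas with $p=2$ and $a=0$.

\noindent\textbf{Expectation.} Lemma \ref{abel} gives $M(t)\sim c\nu_1t^{\alpha-1}/\beta$.

\noindent\textbf{Variance.} As $M$ is bounded and $M^2(t)=o(t^{\alpha-1})$, \eqref{MV} and Lemma \ref{abel} give $V(t)\sim c\,t^{\alpha-1}\int_0^\infty(h_2+2h_1M)(y)\dd y$. The integral equals $\nu_2/\beta+\lambda\nu_1^2/\beta^{\alpha+1}$, because the Laplace transform at $\beta$ of the convolution $M=\I h_1$ is $\frac{\nu_1}{2\beta}\cdot\lambda\beta^{-\alpha}$.

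\noindent\textbf{Covariance.} We have $\Lambda(s,t)=O(e^{-\beta t})$ by \eqref{Lam}, and $\Delta(s,t)\sim D(s)t^{\alpha-2}$ by Lemma \ref{incr}.

\noindent The three statements follow from $Z_\delta(t)=e^{-\delta t}Y(t)$.
\end{pf}

\subsection{Pareto delay}

Let $\Wb(x)=(\theta/(\theta+x))^\eta$ and $\delta=0$. Then $Y=Z$, $h_n=\mu_n\Wb$ and $t^\eta h_n(t)\to\mu_n\theta^\eta$.

\begin{proposition}\normalfont\label{pareto}
For Pareto delay, $\delta=0$ and $0<\alpha<1$,
\begin{align}
\E[Z(t)]&\sim\begin{cases}
c\mu_1\theta^\eta\B(\alpha,1-\eta)\,t^{\alpha-\eta},&\text{if }\eta<1,\\
c\mu_1\theta\,t^{\alpha-1}\ln t,&\text{if }\eta=1,\\
c\mu_1\theta(\eta-1)^{-1}t^{\alpha-1},&\text{if }\eta>1,
\end{cases}\label{PM}\\[4pt]
\Var[Z(t)]&\sim\begin{cases}
Kt^{2(\alpha-\eta)},&\text{if }\eta<\alpha,\\
K+\mu_2\lambda\theta^\alpha\Gamma(1-\alpha),&\text{if }\eta=\alpha,\\
(\mu_2/\mu_1)\,\E[Z(t)],&\text{if }\alpha<\eta\le1,\\[3pt]
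\left[\dfrac{c\mu_2\theta}{\eta-1}+\dfrac{2c^2\mu_1^2\theta^{\alpha+1}\B(\alpha,\eta-\alpha)}{2\eta-\alpha-1}\right]t^{\alpha-1},&\text{if }\eta>1,
\end{cases}\label{PV}\\[4pt]
\Cov[Z(s),Z(t)]&\sim\begin{cases}
A(s)\,t^{-\eta},&\text{if }\eta<2-\alpha,\\
\{A(s)+D(s)\}\,t^{\alpha-2},&\text{if }\eta=2-\alpha,\\
D(s)\,t^{\alpha-2},&\text{if }\eta>2-\alpha.
\end{cases}\label{PC}
\end{align}
The constants are strictly positive and are given by
\begin{align*}
K&:=(c\mu_1\theta^\eta)^2\,\B(\alpha,1-\eta)\big[2\B(\alpha,1+\alpha-2\eta)-\B(\alpha,1-\eta)\big]&&(\eta\le\alpha),\\
A(s)&:=\theta^\eta\int_0^s\big\{\mu_2+\mu_1\E[Z(s-x)]\big\}\dd m(x),\\
D(s)&=\frac{(1-\alpha)c\mu_1^2\theta}{\eta-1}\int_0^sx\,\Wb(s-x)\dd m(x)&&(\eta>1).
\end{align*}
Relation \eqref{PM} also holds for $\alpha=1$.
\end{proposition}
\begin{pf}
\textbf{Expectation.} Relation \eqref{PM} is Lemma \ref{abel} with $g=h_1$ and $p=\eta$.

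\smallskip
\noindent\textbf{Variance.} We distinguish whether or not $M(t)$ tends to zero.

\noindent\textbf{Case 1.} $\eta>\alpha$: Here $M(t)\to0$, so $g:=h_2+2h_1M$ satisfies $t^\eta g(t)\to\mu_2\theta^\eta$. By Lemma \ref{abel}, $\I g\sim(\mu_2/\mu_1)M$ if $\eta\le1$, and $\I g(t)\sim c\,t^{\alpha-1}\int_0^\infty g(y)\dd y$ if $\eta>1$. In both situations $\I g\propto M$, so that $V=\I g-M^2\sim\I g$.

It remains to evaluate the integral when $\eta>1$. The term $h_2$ contributes $\mu_2\theta/(\eta-1)$. Writing $v=t/(\theta+t)$ and substituting $x=(\theta+t)z$ in $M=\I h_1$, we find
\[
h_1(t)=\mu_1(1-v)^\eta,\qquad M(t)=c\mu_1\theta^\alpha(1-v)^{\eta-\alpha}\int_0^vz^{\alpha-1}(1-z)^{-\eta}\dd z.
\]
Since $\mathrm{d}t=\theta(1-v)^{-2}\dd v$,
\[
\int_0^\infty h_1(t)M(t)\dd t=c\mu_1^2\theta^{\alpha+1}\int_0^1(1-v)^{2\eta-\alpha-2}\int_0^vz^{\alpha-1}(1-z)^{-\eta}\dd z\dd v.
\]
This double integral is the one in Proposition 6 of Cheung et al.\ (2018). Integrating first over $v\in(z,1)$ shows that it equals $\B(\alpha,\eta-\alpha)/(2\eta-\alpha-1)$.

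\noindent\textbf{Case 2.} $\eta\le\alpha$: By \eqref{PM}, Lemma \ref{abel} applies to $h_1M$ with $p=2\eta-\alpha<1$ and $a=c\mu_1^2\theta^{2\eta}\B(\alpha,1-\eta)$. Thus \eqref{MV} becomes
\[
V(t)=(\mu_2/\mu_1)M(t)+[K+o(1)]\,t^{2(\alpha-\eta)}.
\]
This gives the first two lines of \eqref{PV} once we know that $K>0$. For $\eta=\alpha$ we have $K=[\mu_1\lambda\theta^\alpha\Gamma(1-\alpha)]^2$. For $\rho:=\alpha-\eta>0$, the square bracket in the definition of $K$ equals
\[
\int_0^1(2z^\rho-1)z^{\rho-1}\phi(z)\dd z,\qquad\phi(z):=\Big(\frac{z}{1-z}\Big)^{1-\alpha}.
\]
Because $\int_0^1(2z^\rho-1)z^{\rho-1}\dd z=0$, we may replace $\phi(z)$ by $\phi(z)-\phi(2^{-1/\rho})$. The integrand is then positive for $z\ne2^{-1/\rho}$, as $\phi$ is strictly increasing.

\smallskip
\noindent\textbf{Covariance.} Since $t^\eta\Wb(t-x)\to\theta^\eta$ uniformly in $x\in[0,s]$, \eqref{Lam} gives $\Lambda(s,t)\sim A(s)t^{-\eta}$, with $A(s)\ge\theta^\eta\mu_2m(s)>0$. Lemma \ref{incr} applies with $p=\eta$ and $a=\mu_1\theta^\eta$. It shows that $\Delta(s,t)=o(t^{-\eta})$ if $\eta\le1$, and that $\Delta(s,t)\sim D(s)t^{\alpha-2}$ if $\eta>1$. Adding the two terms proves \eqref{PC}.
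\end{pf}

\begin{pf}[Proof of Theorem \ref{main}]
Propositions \ref{expo} and \ref{pareto} give the means, variances and covariances, all with positive constants. For every $s>0$ the covariance is eventually non-zero, so $V(s)>0$. Dividing $\Cov[Y(s),Y(t)]$ by $\sqrt{V(s)V(t)}$ gives the correlation rates. Correlations are bounded, so these rates decide integrability. The rate $t^{-(3-\alpha)/2}$ is integrable at infinity, the first three correlation rates in the table are not, and $t^{-\eta+(1-\alpha)/2}$ is integrable exactly when $\eta>(3-\alpha)/2$. This threshold lies between $1$ and $2-\alpha$, which completes the classification.
\end{pf}

\begin{remark}\normalfont
The same lemmas cover Pareto delay with $\delta>0$ and $0<\alpha<1$, which lies outside Theorem \ref{main}. Dominated convergence in \eqref{hdef} and in its derivative gives $t^{\eta+1}h_n(t)\to a_n:=\mu_n\eta\theta^\eta/(n\delta)$ for $n=1,2$, and $t^{\eta+2}h_1'(t)\to-(\eta+1)a_1$. With $p=\eta+1>1$ we obtain $M(t)\propto t^{\alpha-1}$, then $V(t)\propto t^{\alpha-1}$ as in Case 1 above, and $\Delta(s,t)\propto t^{\alpha-2}$. Moreover $\Lambda(s,t)\propto t^{-\eta-1}$ by \eqref{Lam}. Therefore
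\[
\Corr[Z_\delta(s),Z_\delta(t)]\propto t^{-\min(\eta+1,\,2-\alpha)+(1-\alpha)/2},
\]
and $Z_\delta$ has LRD exactly when $\eta\le(1-\alpha)/2$.\hfill$\square$
\end{remark}

\section{Numerical example}\label{num}

As a check on the constants, take $\alpha=0.6$, $\lambda=1.5$, $\mu_1=1$, $\mu_2=4$, $\delta=0$ and $t=10^5$, so that $c\,t^{\alpha-1}\approx0.0100726$. For $\beta=1$, Proposition \ref{expo} gives the asymptotic mean $0.010073$ and variance $0.055399$. For $\theta=1$ and $\eta=1.4$ one has $\B(0.6,0.8)\approx1.95405$, and Proposition \ref{pareto} gives $0.025181$ and $0.133768$. All four values agree with Tables 1 and 2 of Cheung et al.\ (2018).

\appendix
\section{Exact formulas for exponential delay}

Propositions 2--4 of Cheung et al.\ (2018) also contain finite time formulas. They play no part in the proof above, but they are quickly recovered from Corollary \ref{second}. For $b>a>0$, Kummer's function is ${}_1\mathrm{F}_1(a,b,z)=\B(a,b-a)^{-1}\int_0^1e^{zy}y^{a-1}(1-y)^{b-a-1}\dd y$. From $M(t)=c\nu_1e^{-\beta t}\int_0^te^{\beta x}x^{\alpha-1}\dd x$ we get
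\[
M(t)=\nu_1e^{-\beta t}m(t)\,{}_1\mathrm{F}_1(\alpha,\alpha+1,\beta t)=c\nu_1e^{-\beta t}\sum_{n=0}^\infty\frac{\beta^nt^{\alpha+n}}{n!\,(\alpha+n)}.
\]
Let $Q_n(s,t):=\int_0^se^{2\beta x}x^{\alpha-1}(t-x)^{\alpha+n}\dd x$. Insert the series for $M(s-x)$ and $M(t-x)$ into \eqref{Lam} and \eqref{Del}, and integrate its positive terms one by one. For $0<s\le t$ this yields
\begin{align*}
e^{\delta(s+t)}\Cov[Z_\delta(s),Z_\delta(t)]={}&c^2\nu_1^2e^{-\beta(s+t)}\sum_{n=0}^\infty\frac{\beta^n\,[Q_n(s,s)+Q_n(s,t)]}{n!\,(\alpha+n)}\\
&+\frac{\nu_2}{\nu_1}e^{-(\beta+\delta)(t-s)}M(s)-M(s)M(t),
\end{align*}
where $Q_n(s,s)=s^{2\alpha+n}\B(\alpha,\alpha+n+1)\,{}_1\mathrm{F}_1(\alpha,2\alpha+n+1,2\beta s)$. The variance is the case $s=t$.

\end{document}
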